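\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\uh}{\widehat u_h}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}
\title[Maximum principles for {\sf HDG-P0}]{Maximum principles for the {\sf HDG-P0} scheme on obtuse triangulations, uniformly in the reaction coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Static condensation of the {\sf HDG-P0} scheme of Fu and Kuang caps the reaction coefficient at a level set by the stabilization parameter. We show that in two dimensions this can give a discrete maximum principle at the edge midpoints for all reaction coefficients at once, and hence for all backward Euler steps, on meshes with obtuse angles. We prove an explicit criterion, with a sharp constant, which compares a capacity of each obtuse triangle with the product of the tangents of its angles. For constant scalar diffusion and the original stabilization, it holds if all angles lie in $[30^\circ,97^\circ]$ and no obtuse angle faces the boundary. For Neumann or sufficiently weak Robin conditions, it holds on every triangulation and for every uniformly elliptic tensor once the stabilization is below an explicit bound.

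For the homogeneous Dirichlet problem on a convex polygon with a constant tensor, we impose the boundary condition weakly on a slightly contracted mesh. The resulting linear, symmetric scheme has the maximum principle on all sufficiently fine meshes of any shape-regular family, and is second-order accurate in $L_2$ for smooth solutions. Finally, we prove that on some meshes the stabilization must be exponentially small in the inverse of the smallest angle, and that in three dimensions there is a shape-regular family on which no stabilization gives the maximum principle.
\end{abstract}
\maketitle

\section{Introduction}
Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} contain a stabilization parameter $\tau$, which is normally chosen with accuracy in mind. Fu and Kuang \cite{FK} introduced a lowest-order HDG scheme with projected jumps and quadrature, called {\sf HDG-P0}, for the equation $-\nabla\cdot(\alpha\nabla u)+\beta u=f$. They showed that its condensed system is a Crouzeix--Raviart (CR) scheme in which $\beta$ and $f$ are multiplied by
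\[
\gamma=\frac1{1+\delta\beta},\qquad \delta=\frac{h_K}{(d+1)\tau},
\]
where $d$ is the dimension, $h_K$ is a local mesh size, and their choice is $\tau=\alpha/h_K$. They used this equivalence to design multigrid methods, and for that purpose $\gamma$ is a small perturbation.

We ask whether the factor $\gamma$ is useful in itself. Since $\gamma\beta<1/\delta$, the global system never sees an arbitrarily large reaction coefficient. Large reaction coefficients, or small time steps, are what make the discrete maximum principle impossible for the CR scheme on obtuse meshes. \emph{Can $\tau$ be chosen so that {\sf HDG-P0} satisfies the maximum principle for all $\beta\ge0$ at once, on obtuse meshes, without losing its order of accuracy?}

For linear schemes, the literature offers two routes to a maximum principle; see the survey \cite{BJK}, which also covers nonlinear methods. The first route controls the signs of the matrix entries. For conforming linear elements it leads to nonobtuse or Delaunay meshes \cite{CiR}, and recent refinements for variable diffusion are in \cite{Contrast}. Without the Delaunay property, even the lumped mass method loses positivity for small time steps \cite{CHT}. For weak Galerkin methods, which are closely related to HDG methods, Huang and Wang \cite{HW} need nonobtuse-type conditions in the metric of the diffusion tensor. Wang, Ye, Zhai and Zhang \cite{WYZZ} treat the $P_1$--$P_0$ pair used here under an acute-type condition, and Liu and Wang \cite{LW} use a small stabilization on rectangles. For pure diffusion, rewriting the CR or mixed scheme with one unknown per circumcenter extends this route to Delaunay meshes \cite{YMAC,VW}.

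The second route studies the inverse matrix directly. Dr\u ag\u anescu, Dupont and Scott \cite{DDS} showed that the conforming discrete Green's function can be negative near the boundary. Leykekhman and Pruitt \cite{LP} proved that on fine quasi-uniform planar meshes it is positive when the pole is at a fixed distance from the boundary. Miller \cite{Miller} reported negative values numerically in three dimensions. Dr\u ag\u anescu and Scott \cite{DS} derive global maximum principles from those on patches, and \cite{CRinv} studies CR matrices that fail the local sign test. These works concern the standard schemes, for which a positive off-diagonal entry rules out a maximum principle that is uniform in $\beta$ (see Remark~\ref{rk:CR}).

In this work we answer the question positively in two dimensions and negatively in three. We call the scheme \emph{unconditionally monotone} if nonnegative data give nonnegative values at the facet barycenters, for every $\beta\ge0$.
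\begin{itemize}
\item Theorem~\ref{thm:crit} gives a criterion for unconditional monotonicity in two dimensions, with one inequality per obtuse triangle. The criterion is also necessary on a class of meshes, so its constant cannot be improved.
\item Corollary~\ref{cor:orig} shows that the scheme of \cite{FK}, unchanged, tolerates angles above $90^\circ$.
\item Theorem~\ref{thm:all} verifies the criterion on every triangulation, for Neumann or weak Robin conditions and an explicit range of $\tau$. Shape regularity is not assumed; the range depends on the angles of the obtuse triangles.
\item Theorem~\ref{thm:dir} and Corollary~\ref{cor:heat} treat homogeneous Dirichlet conditions on convex polygons, with constant $\alpha$. They combine monotonicity with optimal orders for smooth solutions on shape-regular meshes, with no restriction on obtuse angles at the boundary or on the time step.
\item Theorem~\ref{thm:neg} shows that the restriction to two dimensions, the weak boundary condition, and an exponentially small stabilization are all needed in general.
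\end{itemize}
The proof of the criterion combines the circumcenter form of the CR element \cite{YMAC,VW}, a discrete Picone identity in the spirit of Moser's test function $\eta^2/w$ \cite{Moser}, and Acz\'el's reverse Cauchy--Schwarz inequality \cite{Aczel}. The plane is special because points have zero capacity there. The same logarithm underlies \cite{LP}.

We note that the constants in Theorem~\ref{thm:all} are large, so Theorem~\ref{thm:dir} is an asymptotic statement. Moderate parameters are covered by Corollary~\ref{cor:orig}, or by evaluating the criterion on the given mesh. We report no computations.

Section~\ref{sec:not} fixes notation and proves two lemmas on a single triangle. Section~\ref{sec:mp} contains the maximum principles, Section~\ref{sec:dir} the Dirichlet problem and the error analysis, and Section~\ref{sec:neg} the counterexamples. Section~\ref{sec:con} concludes, and the duality argument is in the Appendix.

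\section{Notations and Preliminaries}\label{sec:not}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope, and let $\Th$ be a conforming simplicial mesh with largest element diameter $h$. An element $K$ has facets $F^i$ with barycenters $m_K^i$, and $h_K^i:=|K|/|F^i|$. We call the pairs $(K,i)$ \emph{nodes}. The quadrature rules of \cite{FK} are
\[
Q(v):=\sum_{K}\frac{|K|}{d+1}\sum_{i}v|_K(m_K^i),\qquad
Q_\partial(v):=\sum_K\sum_i|F^i|\,v|_K(m_K^i).
\]
For $d=2$, $Q$ is exact for piecewise quadratics.

Let $W_h$ and $V_h$ be the discontinuous piecewise constant and piecewise linear spaces. Let $V_h^{CR}\subset V_h$ be the CR space \cite{CR}, with nodal basis $\{\phi_F\}$, and write $v_F$ for the mean of $v$ on a facet $F$. Through these means we identify $V_h^{CR}$ with the piecewise constants on the mesh skeleton. Gradients are taken elementwise, $\|\cdot\|$ is the $L_2$-norm, $|v|_{1,h}:=\|\nabla v\|$ and $\|v\|_{1,h}^2:=\|v\|^2+|v|_{1,h}^2$. The interpolant $I:H^1(\Omega)\to V_h^{CR}$ preserves facet means. Thus $\nabla Iv|_K$ is the mean of $\nabla v$ on $K$, and $|Iv|_{1,h}\le\|\nabla v\|$ on every mesh.

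For the rest of this section let $d=2$, let $\alpha_K$ be a symmetric positive definite matrix, and set $a_K(v,w):=(\alpha_K\nabla v,\nabla w)_K$. \emph{The angles and the circumcenter $c_K$ of $K$ are always taken in the metric $\alpha_K^{-1}$.} Let $\theta_i$ be the angle opposite $F^i$. For a linear function $v$ on $K$, write $v_i:=v(m_K^i)$ and $v_c:=v(c_K)$. The substitution $x\mapsto\alpha_K^{-1/2}x$ and the cotangent formula give
\begin{equation}\label{cot}
a_K(v,w)=2\sqrt{\det\alpha_K}\,\sum_{k=1}^3\cot\theta_k\,(v_i-v_j)(w_i-w_j),\qquad\{i,j,k\}=\{1,2,3\}.
\end{equation}
If $K$ is obtuse, we number its angles so that $\theta_3>\pi/2$, and define
\begin{equation}\label{kappa}
t_i:=2\sqrt{\det\alpha_K}\,\tan\theta_i,\qquad
\kappa_K:=2\sqrt{\det\alpha_K}\,|\tan\theta_1\tan\theta_2\tan\theta_3|,\qquad b_i:=-t_i/\kappa_K .
\end{equation}
Then $t_1,t_2,b_3>0$ and $t_3,b_1,b_2<0$.

\begin{lemma}\label{lem:star}
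If $K$ is obtuse and $v,w$ are linear, then $v_c=\sum_ib_iv_i$ and
\begin{equation}\label{star}
a_K(v,w)=\sum_it_i(v_i-v_c)w_i=\sum_it_iv_iw_i+\kappa_Kv_cw_c .
\end{equation}
\end{lemma}
\begin{proof}
In a triangle the sum of the tangents equals their product, so $\sum_ib_i=1$. The circumcenter of $K$ is the orthocenter of the triangle with vertices $m_K^i$, and its barycentric coordinates there are proportional to $\tan\theta_i$. This gives $v_c=\sum_i b_iv_i$ and the second equality in \eqref{star}. The form on the right vanishes on constants, and its off-diagonal entries are $t_it_j/\kappa_K=-2\sqrt{\det\alpha_K}\cot\theta_k$. It therefore agrees with \eqref{cot}.
\end{proof}

\begin{lemma}[Picone inequality]\label{lem:pic}
Let $w,\eta,\xi$ be linear on $K$, with $w_i>0$ and $\xi_i=\eta_i^2/w_i$ for $i=1,2,3$. Set $P_K:=a_K(\eta,\eta)-a_K(w,\xi)$.
\begin{enumerate}
\item[(a)] If $K$ is nonobtuse, or if $K$ is obtuse and $w_c\ge0$, then $P_K\ge0$.
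\item[(b)] If $K$ is obtuse and $w_c=0$, then $P_K=\kappa_K\eta_c^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nonobtuse $K$, use \eqref{cot} and
\[
(\eta_i-\eta_j)^2-(w_i-w_j)(\xi_i-\xi_j)=w_iw_j(\eta_i/w_i-\eta_j/w_j)^2 .
\]
For obtuse $K$, \eqref{star} gives $P_K=\kappa_K(\eta_c^2-w_c\xi_c)$, which proves (b). Suppose $w_c>0$. The bilinear form $[x,y]:=\sum_ib_ix_iy_i/w_i$ has signature $(+,-,-)$, and
\[
[w,w]=w_c,\qquad [w,\eta]=\eta_c,\qquad[\eta,\eta]=\xi_c .
\]
Since $[w,w]>0$, the form is nonpositive on the orthogonal complement of $w$. Evaluating it at $\eta-(\eta_c/w_c)w$ gives $\xi_c-\eta_c^2/w_c\le0$.
\end{proof}

\section{Maximum principles for {\sf HDG-P0}}\label{sec:mp}
\subsection{The model problem}
Let $\partial\Omega=\Gamma_D\cup\Gamma_R$, where each part is a union of facets and may be empty. We consider
\begin{equation}\label{pde}
\begin{gathered}
\alpha^{-1}\sigma+\nabla u=0,\qquad\nabla\cdot\sigma+\beta u=f\quad\text{in }\Omega,\\
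u=g\ \text{ on }\Gamma_D,\qquad\sigma\cdot n=\rho(u-g)\ \text{ on }\Gamma_R .
\end{gathered}
\end{equation}
Here $\alpha$ is a measurable symmetric matrix field with eigenvalues in $[\alpha_0,\alpha_1]$, $\alpha_0>0$. The functions $\beta\ge0$ and $f$ are continuous on each element, and $\rho\ge0$ is constant on each facet. The Neumann condition is $\rho=0$. If $\Gamma_D=\emptyset$ and $\rho\equiv0$, we require $\beta>0$ at some node.

\subsection{The {\sf HDG-P0} scheme}
Let $\alpha_h|_K=\alpha_K$ be the inverse of the mean of $\alpha^{-1}$ on $K$. Its eigenvalues also lie in $[\alpha_0,\alpha_1]$. Let $V_h^{CR,0}$ consist of the CR functions with zero means on $\Gamma_D$. Given values $\tau_K^i>0$, we seek $(\sigma_h,u_h,\uh)\in W_h^d\times V_h\times V_h^{CR}$, with $(\uh)_F=g_F$ on $\Gamma_D$, such that
\begin{subequations}\label{hdg}
\begin{align}
(\alpha_h^{-1}\sigma_h,r)+Q_\partial(\uh\,r\cdot n)&=0,\label{hdga}\\
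Q_\partial(\tau(u_h-\uh)v)+Q(\beta u_hv)&=Q(fv),\label{hdgb}\\
Q_\partial\big((\sigma_h\cdot n+\tau(u_h-\uh))\widehat v\big)&=\sum_{F\subset\Gamma_R}\rho_F|F|\,(\uh-g)_F\,\widehat v_F\label{hdgc}
\end{align}
\end{subequations}
for all $(r,v,\widehat v)\in W_h^d\times V_h\times V_h^{CR,0}$. The scheme of \cite{FK} has scalar $\alpha$, $\Gamma_D=\partial\Omega$, $g=0$ and $\tau_K^i=\alpha_K/h_K^i$.

At each node, set $\delta:=h_K^i/((d+1)\tau_K^i)$ and $\gamma:=(1+\delta\beta)^{-1}$. Define
\begin{gather*}
B_0(w,v):=\sum_Ka_K(w,v)+\sum_{F\subset\Gamma_R}\rho_F|F|w_Fv_F,\\
B_\beta(w,v):=B_0(w,v)+Q(\gamma\beta wv),\qquad B_\infty(w,v):=B_0(w,v)+Q(\delta^{-1}wv).
\end{gather*}
The equivalence of \cite{FK} holds in this generality, with the same proof.

\begin{lemma}\label{lem:cond}
We have $\sigma_h=-\alpha_h\nabla\uh$, $u_h=\gamma(\uh+\delta f)$ at every node, and
\begin{equation}\label{cond}
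B_\beta(\uh,v)=Q(\gamma fv)+\sum_{F\subset\Gamma_R}\rho_F|F|g_Fv_F\qquad\forall v\in V_h^{CR,0}.
\end{equation}
Moreover, $B_\beta(v,v)\le B_\infty(v,v)$ for all $v$ and all $\beta\ge0$.
\end{lemma}
\begin{proof}
The formula for $\sigma_h$ follows from \eqref{hdga} and the divergence theorem. Equation \eqref{hdgb} says that $u_h-\uh=\delta(f-\beta u_h)$ at each node. This gives the formula for $u_h$, and $f-\beta u_h=\gamma(f-\beta\uh)$. Substitution in \eqref{hdgc} yields \eqref{cond}. Finally, $\gamma\beta<\delta^{-1}$.
\end{proof}

For a fixed mesh and fixed $\alpha,\rho,\tau$, the scheme is \emph{unconditionally monotone} if, for every admissible $\beta\ge0$, the conditions $f\ge0$ and $g\ge0$ imply $\uh\ge0$ and $u_h\ge0$ at all nodes. The cell averages of $u_h$ are then nonnegative too; nothing is claimed at the vertices. The scheme is linear and reproduces constants, so monotonicity also gives $u_h\le M$ at all nodes whenever $f\le\beta M$ and $g\le M$.

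\begin{remark}[On the CR scheme]\label{rk:CR}
The CR scheme with quadrature is the case $\delta=0$. For constant $\beta$, its matrix is $\mathsf A+\beta\mathsf M$ with $\mathsf M$ diagonal, and
\[
(\mathsf A+\beta\mathsf M)^{-1}=\beta^{-1}\mathsf M^{-1}-\beta^{-2}\mathsf M^{-1}\mathsf A\mathsf M^{-1}+O(\beta^{-3}).
\]
By \eqref{cot}, a single obtuse angle between two edges not in $\Gamma_D$ produces a negative entry for large $\beta$.
\end{remark}

\subsection{A capacity criterion}
Let $d=2$. For an obtuse triangle $K$, define
\[
\capa(K):=\inf\{B_\infty(\eta,\eta):\ \eta\in V_h^{CR,0},\ (\eta|_K)(c_K)=1\},
\]
where the linear function $\eta|_K$ is extended to $c_K$, and $\inf\emptyset=\infty$. This number can be computed with one linear solve, and any trial function bounds it from above.

\begin{theorem}\label{thm:crit}
Let $d=2$. The scheme \eqref{hdg} is unconditionally monotone if
\begin{equation}\label{crit}
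\capa(K)\le\kappa_K=2\sqrt{\det\alpha_K}\,|\tan\theta_1\tan\theta_2\tan\theta_3|\qquad\text{for every obtuse }K\in\Th .
\end{equation}
If $\Omega$ is simply connected, $\Gamma_D=\emptyset$, and $\Th$ has no interior vertex, then \eqref{crit} is also necessary.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} The solution depends continuously on $\beta$, so we may assume $\beta>0$ at all nodes. Let $f,g\ge0$. By Lemma~\ref{lem:cond} it suffices to prove $\uh\ge0$ at the midpoints.

Consider the values of $\uh$ at all midpoints, together with the values $(\uh|_K)(c_K)$ for obtuse $K$. Suppose that their minimum is $-s<0$, and put $w:=\uh+s$. The corresponding values of $w$ are nonnegative, and one of them is zero. By \eqref{cond},
\begin{equation}\label{super}
B_\beta(w,\phi_F)\ge sB_\beta(1,\phi_F)>0\qquad\text{for every }F\not\subset\Gamma_D .
\end{equation}

We first show that $w_F>0$ on every edge. On $\Gamma_D$ we have $w_F\ge s$. Suppose $w_F=0$ on another edge. Then $B_\beta(w,\phi_F)=\sum_{K\supset F}a_K(w,\phi_F)$, and a nonobtuse $K$ contributes a nonpositive amount by \eqref{cot}. An obtuse $K$ with $F=F^i$ contributes $-t_iw_c$ by \eqref{star}. This is nonpositive for $i=1,2$. For $i=3$ we have $0\le w_c=b_1w_1+b_2w_2\le0$, so it vanishes. This contradicts \eqref{super}.

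Hence $(w|_K)(c_K)=0$ for some obtuse $K$. Let $\eta$ be the minimizer defining $\capa(K)$, and let $\xi\in V_h^{CR,0}$ have the values $\xi_F=\eta_F^2/w_F$. These are nonnegative and not all zero, so $B_\beta(w,\xi)>0$ by \eqref{super}. The reaction and Robin terms are diagonal, so they are the same in $B_\beta(w,\xi)$ and in $B_\beta(\eta,\eta)$. Lemma~\ref{lem:pic} now gives
\[
0<B_\beta(w,\xi)=B_\beta(\eta,\eta)-\sum_{K'\in\Th}P_{K'}\le B_\infty(\eta,\eta)-\kappa_K=\capa(K)-\kappa_K,
\]
which contradicts \eqref{crit}.

\emph{Necessity.} Take $g=0$ and $f=\beta\chi$ with $\chi\ge0$, and let $\beta\to\infty$ in \eqref{cond}. This shows that the matrix of $B_\infty$ has a nonnegative inverse. Fix an obtuse $K$, and eliminate all unknowns except those on its three edges. Each interior edge separates $\Omega$, so the Schur complement is the matrix of $a_K$ plus $\operatorname{diag}(e_1,e_2,e_3)$, with $e_i>0$. Let $G\ge0$ be its inverse, and $b=(b_i)$. Then $b^TGb=1/\capa(K)$.

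Let $v$ be the first column of $G$ and let $y=Gb$, so that $v_c=y_1$ and $y_c=1/\capa(K)$. By \eqref{star}, the second equation for $v$ and the first equation for $y$ read
\[
(t_2+e_2)v_2=t_2v_c,\qquad(t_1+e_1)y_1=t_1y_c+b_1 .
\]
Therefore
\[
0\le G_{21}=\frac{t_1t_2}{(t_1+e_1)(t_2+e_2)}\Big(\frac1{\capa(K)}-\frac1{\kappa_K}\Big).\qedhere
\]
\end{proof}

\subsection{The original stabilization}
A single basis function is already a useful trial function. For an edge $F$ of $K$, let $S_{K,F}:=|F|^2/(2|K|)$. This is the sum of the cotangents of the two angles of $K$ adjacent to $F$.

\begin{corollary}\label{cor:orig}
Let $d=2$, let $\alpha$ be a positive scalar constant, and let $\tau_K^i=\vartheta\alpha/h_K^i$ with $\vartheta>0$. Suppose that in every obtuse $K$ the longest edge $F$ is shared with another triangle $K'$, and that
\begin{equation}\label{local}
|\tan\theta_3|\ge\vartheta S_{K,F}+(1+\vartheta)S_{K',F}.
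\end{equation}
Then the scheme is unconditionally monotone. For the choice $\vartheta=1$ of \cite{FK}, inequality \eqref{local} holds if all angles of the mesh lie in $[30^\circ,97^\circ]$. For $\vartheta=1/4$, it holds if they lie in $[30^\circ,103^\circ]$.
\end{corollary}
\begin{proof}
On $K$ we have $\phi_F(c_K)=b_3$ and $a_K(\phi_F,\phi_F)=t_3+\kappa_Kb_3^2$. Also $a_{K'}(\phi_F,\phi_F)=2\alpha S_{K',F}$, and the term $Q(\delta^{-1}\phi_F^2)$ equals $2\vartheta\alpha(S_{K,F}+S_{K',F})$. Hence
\[
B_\infty(\phi_F,\phi_F)-\kappa_Kb_3^2=2\alpha\big(-|\tan\theta_3|+\vartheta S_{K,F}+(1+\vartheta)S_{K',F}\big)\le0,
\]
which gives \eqref{crit}. If all angles lie in $[30^\circ,\theta_*]$ with $90^\circ\le\theta_*\le120^\circ$, then each $S$ is at most $\cot30^\circ+\cot(150^\circ-\theta_*)$, because $\cot$ is decreasing and is convex on $(0,\pi/2]$. The two claims follow from
\[
3(\cot30^\circ+\cot53^\circ)<7.5<\tan83^\circ,\qquad\tfrac32(\cot30^\circ+\cot47^\circ)<4.1<\tan77^\circ.\qedhere
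\]
\end{proof}

\subsection{Arbitrary triangulations}
We measure the obtuseness of the mesh by
\[
\Theta:=\max_{K\text{ obtuse}}|\cot\theta_1\cot\theta_2\cot\theta_3| ,
\]
with $\Theta:=0$ if there is no obtuse triangle. On a shape-regular family, $\Theta$ is bounded in terms of the smallest Euclidean angle and $\alpha_1/\alpha_0$. Let $N\ge1$ be such that $\partial\Omega$ has length at most $2\pi Ns$ in every disc of radius $s$. If $\Omega$ is convex, we can take $N=1$.

\begin{theorem}\label{thm:all}
Let $d=2$ and $\Gamma_D=\emptyset$, and let $\Th$ be any conforming triangulation. Suppose that, for some length $\ell$,
\begin{equation}\label{ell}
\ell\ge h\exp\Big(1+2N+\pi\Theta\frac{\alpha_1}{\alpha_0}\Big),\qquad
0<\tau_K^i\le\frac{\alpha_1h_K^i}{3\ell^2},\qquad0\le\rho\le\frac{\alpha_1}{\ell}.
\end{equation}
Then the scheme \eqref{hdg} is unconditionally monotone.
\end{theorem}
\begin{proof}
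Fix an obtuse $K$ and a vertex $x_K$ of it. Put $\Lambda:=\log(\ell/h)\ge3$ and
\[
\varphi(s):=\min\{1,\Lambda^{-1}\log_+(\ell/s)\},\qquad\psi(x):=\varphi(|x-x_K|),\qquad\eta:=I\psi .
\]
Then $\eta\equiv1$ on $K$, so $\capa(K)\le B_\infty(\eta,\eta)$. We bound the three parts of this energy. First,
\[
\sum_{K'}a_{K'}(\eta,\eta)\le\alpha_1\|\nabla\psi\|^2\le\frac{2\pi\alpha_1}{\Lambda}.
\]
Second, $\delta^{-1}\le\alpha_1/\ell^2$, and for $x\in K'$ the three nodal values of $\eta$ on $K'$ lie between $0$ and $\varphi((|x-x_K|-h)_+)$. Since $\int_0^\ell\log^2(\ell/s)(s+h)\,ds=\ell^2/4+2h\ell$, we get
\[
Q(\delta^{-1}\eta^2)\le\frac{\alpha_1}{\ell^2}\Big(\pi h^2+2\pi\int_0^\ell\varphi^2(s+h)\,ds\Big)
\le\frac{2\pi\alpha_1}{\Lambda^2}\Big(\frac{\Lambda^2e^{-2\Lambda}}2+\frac14+2e^{-\Lambda}\Big)\le\frac{2\pi\alpha_1}{\Lambda^2}.
\]
Third, Jensen's inequality and the layer cake formula give
\[
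\sum_{F\subset\Gamma_R}\rho_F|F|\eta_F^2\le\frac{\alpha_1}\ell\int_{\partial\Omega}\psi^2\le\frac{2\pi N\alpha_1}{\ell}\int_0^\ell\varphi^2\,ds\le\frac{4\pi N\alpha_1}{\Lambda^2}.
\]
Adding these bounds and using \eqref{ell},
\[
\capa(K)\le\frac{2\pi\alpha_1}\Lambda\Big(1+\frac{1+2N}\Lambda\Big)\le\frac{2\pi\alpha_1}{\Lambda-1-2N}\le\frac{2\alpha_0}\Theta\le\kappa_K .
\]
Theorem~\ref{thm:crit} completes the proof.
\end{proof}

On a shape-regular quasi-uniform family, \eqref{ell} allows $\ell=Lh$ with $L$ fixed. Thus $\tau$ keeps the scaling $1/h$ of \cite{FK}, and only its constant is reduced.

\begin{remark}[On the hidden $M$-matrix]
Let $\Gamma_D=\emptyset$ and assume \eqref{crit}. Let $\mathsf H$ be the matrix of $B_\infty$, let $\mathsf D=\operatorname{diag}(\tau_K^i|F^i|)$, and let $\mathsf E$ copy edge values to nodes. Eliminating $\sigma_h$ and $\uh$ leaves the diffusion matrix $\mathsf D-\mathsf D\mathsf E\mathsf H^{-1}\mathsf E^T\mathsf D$ for $u_h$. Since $\mathsf H^{-1}\ge0$, this symmetric matrix has nonpositive off-diagonal entries, although $\mathsf H$ does not. The scheme is therefore a wide-stencil scheme of positive type in the sense of Motzkin and Wasow \cite{MW}. The wide stencil is never formed, since the system \eqref{cond} has the sparsity of the CR matrix.
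\end{remark}

\section{{\sf HDG-P0} for the Dirichlet problem}\label{sec:dir}
\subsection{Weak imposition of the boundary condition}
In this section $\Omega$ is a convex polygon, $\alpha$ is a constant matrix, and the boundary condition is $u=0$. Imposing it strongly can destroy monotonicity for every $\tau$, by Theorem~\ref{thm:neg}(b). A Robin penalty of size $1/\ell$ is allowed by \eqref{ell}, but it effectively moves the boundary outward by a distance of order $\ell$. We compensate by moving the mesh inward, as in boundary value correction methods \cite{BDT}.

Fix $x_0\in\Omega$, and let $r_0:=\operatorname{dist}(x_0,\partial\Omega)$. For $h\le\ell\le r_0/2$, put $q:=2\ell/r_0\le1$. The map $x\mapsto x_0+(x-x_0)/(1+q)$ carries $\Th$ to a similar mesh of a polygon $\Omega_\ell\subset\Omega$. For a boundary edge $F$ of this mesh, the number
\[
\ell_F:=q\,(x-x_0)\cdot n_F,\qquad x\in F,
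\]
is independent of $x$ and satisfies $\ell\le\ell_F\le C\ell$. We apply \eqref{hdg} on the contracted mesh with
\begin{equation}\label{weak}
\Gamma_D=\emptyset,\qquad g=0,\qquad\rho_F=\frac{n_F\cdot\alpha n_F}{\ell_F},\qquad\tau_K^i=\frac{\alpha_1h_K^i}{3\ell^2},
\end{equation}
so that $\delta=\ell^2/\alpha_1$. Norms of errors below are taken over $\Omega_\ell$.

\subsection{An a priori error analysis}
\begin{theorem}\label{thm:dir}
Let $\Omega$ be a convex polygon, let $\alpha$ be constant, and let $h\le\ell\le r_0/2$.
\begin{enumerate}
\item[(a)] If $\ell\ge h\exp(3+\pi\Theta\alpha_1/\alpha_0)$, the scheme \eqref{hdg}, \eqref{weak} is unconditionally monotone.
\item[(b)] Let $u$ solve \eqref{pde} with $u=0$ on $\partial\Omega$, and suppose $u,\beta,f\in W^{2,\infty}(\Omega)$. Then
\begin{subequations}
\begin{align}
\|\sigma-\sigma_h\|&\le C\ell,\label{flux}\\
\|u-u_h\|&\le C\ell^2,\label{L2}
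\end{align}
\end{subequations}
where $C$ depends only on $\Omega$, $x_0$, $\alpha$, the smallest angle of the mesh, and the norms of $u,\beta,f$.
\end{enumerate}
In particular, for each shape-regular family there is an $L$ such that, with $\ell=Lh$ and $h\le r_0/(2L)$, the scheme is unconditionally monotone and these errors are $O(h)$ and $O(h^2)$.
\end{theorem}
\begin{proof}
The contraction preserves angles and reduces $h$, so (a) is Theorem~\ref{thm:all} with $N=1$. We prove \eqref{flux} here and \eqref{L2} in the Appendix.

For $z\in H^2(\Omega_\ell)$ and $v\in V_h^{CR}+H^1(\Omega_\ell)$, define
\[
E(z,v):=\sum_K\sum_{F\subset\partial K}\int_F\alpha\nabla z\cdot n_K\,(v|_K-v_F).
\]
The standard estimate of \cite{CR} is $|E(z,v)|\le Ch|z|_2|v|_{1,h}$. Elementwise integration by parts gives
\begin{equation}\label{green}
(\alpha\nabla z,\nabla v)+(\nabla\cdot\alpha\nabla z,v)=E(z,v)+\sum_{F\subset\partial\Omega_\ell}v_F\int_F\alpha\nabla z\cdot n .
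\end{equation}

We next bound the boundary residual $\zeta:=\alpha\nabla u\cdot n+\rho u$. For $x\in F\subset\partial\Omega_\ell$, the point $x':=x+q(x-x_0)$ lies on the parallel side of $\Omega$. There $u(x')=0$ and $\nabla u(x')=p\,n_F$ for some $p\in\mathbb R$. Taylor expansion gives
\[
u(x)=-\ell_Fp+O(\ell^2),\qquad\alpha\nabla u(x)\cdot n_F=p\,n_F\cdot\alpha n_F+O(\ell).
\]
Hence $|\zeta|\le C\ell$.

Let $e:=Iu-\uh$ and $\chi:=f-\beta u\in W^{2,\infty}$. Since $(\alpha\nabla Iu,\nabla v)=(\alpha\nabla u,\nabla v)$ for $v\in V_h^{CR}$, equations \eqref{cond} and \eqref{green} yield
\begin{equation}\label{err}
B_\beta(e,v)=E(u,v)+\sum_{F\subset\partial\Omega_\ell}v_F\int_F\zeta+\mathcal R(v),\qquad \mathcal R(v):=(\chi,v)-Q(\gamma(f-\beta Iu)v).
\end{equation}
Let $J$ be elementwise linear interpolation at the edge midpoints. Then $Q(\chi v)=(J\chi,v)$ and $\|\chi-J\chi\|\le Ch^2$. Also $\gamma(f-\beta Iu)=\chi+O(\ell^2)$ at the nodes. Therefore $|\mathcal R(v)|\le C\ell^2\|v\|$.

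Write $\|v\|_\partial^2:=\sum_{F\subset\partial\Omega_\ell}|F|v_F^2$. The Poincar\'e--Friedrichs inequality $\|v\|\le C(|v|_{1,h}+\|v\|_\partial)$ for CR functions \cite{B03} shows that $\|v\|_{1,h}^2+\ell^{-1}\|v\|_\partial^2\le CB_\beta(v,v)$. Taking $v=e$ in \eqref{err}, we obtain
\[
\|e\|_{1,h}^2+\ell^{-1}\|e\|_\partial^2\le C\big(\ell\|e\|_{1,h}+\ell\|e\|_\partial\big),
\]
and so
\begin{equation}\label{energy}
\|e\|_{1,h}\le C\ell .
\end{equation}
This proves \eqref{flux}, because $\sigma_h=-\alpha\nabla\uh$ and $|u-Iu|_{1,h}\le Ch$.
\end{proof}

\subsection{The heat equation}
Consider $u_t-\nabla\cdot(\alpha\nabla u)=f$ with $u=0$ on $\partial\Omega$. Set $U^0:=Ju(0)$. Let $U^n$ be the component $u_h$ of the solution of \eqref{hdg}, \eqref{weak} with $\beta=1/\Delta t$ and source $f(t_n)+U^{n-1}/\Delta t$, where $t_n=n\Delta t$. The constant in Theorem~\ref{thm:dir}(b) depends on $\beta$, but the next estimate is uniform in $\Delta t$.

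\begin{corollary}\label{cor:heat}
Under the hypotheses of Theorem~\ref{thm:dir}(a), let $\Delta t>0$ be arbitrary. If $f\ge0$ and $u(0)\ge0$, then $U^n\ge0$ at all nodes. If moreover $f=0$, then $U^n\le\max u(0)$ at all nodes. On a shape-regular family, if $u\in C^2([0,t_*];W^{4,\infty}(\Omega))$, then
\[
\max_{t_n\le t_*}\|u(t_n)-U^n\|\le C(\ell^2+\Delta t),
\]
with $C$ independent of $h$, $\ell$ and $\Delta t$.
\end{corollary}
\begin{proof}
The bounds follow from monotonicity by induction. Let $\mathcal G:V_h\to V_h$ map a source to $u_h$ when $\beta=0$. By Lemma~\ref{lem:cond}, $\mathcal G$ is $\delta$ times the identity plus the solution operator of $B_0$, so it is symmetric and positive definite in $L_2$. With $\bar\partial$ the backward difference quotient, the time step reads $\bar\partial U^n+\mathcal G^{-1}U^n=Jf(t_n)$.

Put $w:=\mathcal GJ(f-u_t)$. Theorem~\ref{thm:dir}(b) with $\beta=0$, applied to $u$ and to $u_t$, gives $\|w-u\|+\|w_t-u_t\|\le C\ell^2$. The difference $D^n:=U^n-w(t_n)$ satisfies
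\[
\bar\partial D^n+\mathcal G^{-1}D^n=Ju_t(t_n)-\bar\partial w(t_n),
\]
and the right-hand side has norm at most $C(\ell^2+\Delta t)$. Testing with $D^n$ gives $\|D^n\|\le\|D^{n-1}\|+C\Delta t(\ell^2+\Delta t)$. Finally $\|D^0\|\le C\ell^2$.
\end{proof}

\section{Counterexamples}\label{sec:neg}
In this section $\Omega=(0,1)^d$ and $\alpha$ is the identity. As in \cite{DDS}, we insert a flat element into one cell of a uniform mesh.

\subsection{The meshes}
Splitting a simplex $S$ at the point with barycentric coordinates $\mu_0,\dots,\mu_d>0$ produces children $S_i$, where $S_i$ contains the facet $\{\lambda_i=0\}$ of $S$, and new facets $F_{ij}=S_i\cap S_j$. We have $|S_i|=\mu_i|S|$. The barycentric coordinates of $S_i$ are $\lambda_i/\mu_i$ and $\lambda_j-\mu_j\lambda_i/\mu_i$, $j\ne i$. So a CR function $w$ with the values $w_{ij}$ on $F_{ij}$ and zero on the facets of $S$ satisfies
\begin{equation}\label{split}
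\nabla w|_{S_i}=-d\sum_{j\ne i}w_{ij}\Big(\nabla\lambda_j-\frac{\mu_j}{\mu_i}\nabla\lambda_i\Big).
\end{equation}

Take the Kuhn triangulation of $\Omega$ with $n^d$ subcubes, and fix one element $T$. After a dilation by $n$ and an isometry, $T=\{1\ge x_1\ge\dots\ge x_d\ge0\}$. Number its barycentric coordinates so that $\lambda_0=1-x_1$ and $\lambda_1=x_d$. These two have orthonormal gradients. For small $\varepsilon>0$, we make two splits.
\begin{enumerate}
\item Split $T$ with $\mu_0=2\varepsilon$, $\mu_1=\varepsilon$ and $\mu_j=(1-3\varepsilon)/(d-1)$ for $j\ge2$. Let $F:=T_0\cap T_1$.
\item Split $S:=T_0$, giving the weight $\nu:=c_1\varepsilon^2$ to the vertex opposite $F$, which we number $0$, and $(1-\nu)/d$ to each other vertex. The constant $c_1\in(0,1)$ is fixed in the proof below.
\end{enumerate}
The flat child $S_0$ has the facets $F,E_1,\dots,E_d$. Call the resulting mesh $\mathcal T_{n,\varepsilon}$. For fixed $\varepsilon$, these meshes form a shape-regular quasi-uniform family. For $d=2$ all angles are at least a constant times $\varepsilon$. Indeed, $S_0$ has diameter $O(\varepsilon)$ and area of order $\varepsilon^3$, and the other children have area at least of order $\varepsilon$.

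\subsection{Failure of the maximum principle}
\begin{theorem}\label{thm:neg}
There are $c,\varepsilon_0>0$, depending only on $d$, such that for all $\varepsilon\le\varepsilon_0$ and all $n$ the scheme \eqref{hdg} on $\mathcal T_{n,\varepsilon}$ is not unconditionally monotone in each of the following cases.
\begin{enumerate}
\item[(a)] $d=3$, $\rho\ge1$ on $\Gamma_R$ (which may be empty), and $\tau$ is arbitrary.
\item[(b)] $d=2$, an edge of $T$ lies on $\Gamma_D$, and $\tau$ is arbitrary.
\item[(c)] $d=2$, no edge of $T$ lies on $\partial\Omega$, and $\tau_K^i\ge h_K^i/(3\ell^2)$ at all nodes for some $\ell$ with $h\le\ell\le\min\{1,he^{c/\varepsilon}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $g=0$. In cases (a) and (b) take $\beta=0$. In case (c) take $\beta=0$ on $T$ and $\beta=\ell^{-2}$ elsewhere. Let $B:=n^{d-2}B_\beta$ be the condensed form in the dilated coordinates, which we use in Steps 1 and 2. Let $G$ be the block of its inverse matrix that belongs to $E_1,\dots,E_d$. If $G$ has a negative entry, then a nonnegative source at one of these facets makes both $\uh$ and $u_h$ negative at another. So suppose $G\ge0$ entrywise. Put
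\[
\omega:=d^2|T|\varepsilon,\qquad \mathsf b:=d^{-1}(1,\dots,1)^T .
\]
Constants $C$ depend only on $d$.

\emph{Step 1: a lower bound for $\mathsf b^TG\mathsf b$.} Let $\widetilde\lambda_i$ be the barycentric coordinates of $S$. Then $\widetilde\lambda_0=\lambda_1-\lambda_0/2$, so $d^2|S||\nabla\widetilde\lambda_0|^2=\frac52\omega$. Also $|\nabla\widetilde\lambda_i|\le C/\varepsilon$. Let $y$ be a CR function with values $y_i$ on $E_i$, where $\sum_iy_i=0$, and zero on all other facets. In \eqref{split} on $S_0$ the terms with $\nabla\widetilde\lambda_0$ cancel. With $\mu:=(1-\nu)/d$, we get
\[
B(y,y)=d^2|S|\Big(\nu\Big|\sum_iy_i\nabla\widetilde\lambda_i\Big|^2+\mu\sum_iy_i^2\Big|\nabla\widetilde\lambda_0-\frac\nu\mu\nabla\widetilde\lambda_i\Big|^2\Big)\le\frac{5\omega}{2d}(1+Cc_1)\sum_iy_i^2 .
\]
Fix $c_1$ so that $\frac52(1+Cc_1)\le2.6$. By the Cauchy--Schwarz inequality, $y^TGy\ge d/(2.6\,\omega)$ for every unit vector $y$ of zero sum. Since $G\ge0$, the sum of its entries is at least its trace. We compute the trace in an orthonormal basis containing $\sqrt d\,\mathsf b$, and find
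\[
d^2\,\mathsf b^TG\mathsf b\ge\operatorname{tr}G\ge d\,\mathsf b^TG\mathsf b+\frac{(d-1)d}{2.6\,\omega}.
\]
Hence
\begin{equation}\label{low}
\mathsf b^TG\mathsf b\ge\frac1{2.6\,\omega}.
\end{equation}

\emph{Step 2: an upper bound.} We have $\mathsf b^TG\mathsf b=\sup\bar v^2/B(v,v)$ over $v\in V_h^{CR,0}$, where $\bar v:=d^{-1}\sum_iv_{E_i}$. The mean of the barycenters of the $E_i$ is within $C\nu$ of the barycenter of $F$. So
\[
|\bar v-v_F|\le C\nu|S_0|^{-1/2}\|\nabla v\|_{S_0}\le C\|\nabla v\|_T .
\]
Splitting leaves the old facets intact. Let $v'$ and $v''$ be the CR functions that share the facet values of $v$, on the once-split mesh and on the Kuhn mesh respectively. Their gradients are elementwise means of $\nabla v$. Hence $w:=v'-v''$ satisfies $\|\nabla w\|_T\le\|\nabla v\|_T$, and it vanishes on the facets of $T$.

For $j\ge2$ the child $T_j$ is uniformly shape-regular, and $w$ vanishes on one of its facets. Thus $|w_{0j}|+|w_{1j}|\le C\|\nabla w\|_T$. In \eqref{split}, take the component along $\nabla\lambda_1$ on $T_0$, and the component along $\nabla\lambda_0$ on $T_1$. With $X:=(|w_F|-C\|\nabla w\|_T)_+$, this gives
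\[
\|\nabla w\|_{T_0}^2\ge2\omega X^2,\qquad\|\nabla w\|_{T_1}^2\ge\omega X^2 .
\]
So $|w_F|\le((3\omega)^{-1/2}+C)\|\nabla w\|_T$. Suppose now that a constant $R$ satisfies
\begin{equation}\label{Rdef}
\|v''\|_{L_\infty(T)}^2\le R\,B(v,v)\qquad\forall v\in V_h^{CR,0}.
\end{equation}
Then $(\mathsf b^TG\mathsf b)^{1/2}\le(3\omega)^{-1/2}+C+\sqrt R$. Comparing with \eqref{low}, we conclude that
\begin{equation}\label{Rbig}
1+R\ge c_2/\varepsilon
\end{equation}
for some $c_2>0$ depending only on $d$.

\emph{Step 3: the three cases.} We return to the original coordinates, and recall that $|v''|_{1,h}\le|v|_{1,h}$. In case (a), the broken Sobolev embedding into $L_6$ \cite{BO}, an inverse inequality, and the Poincar\'e--Friedrichs inequality \cite{B03} give
\[
\|v''\|_{L_\infty}^2\le Cn\|v''\|_{L_6}^2\le Cn\|v''\|_{1,h}^2\le CnB_\beta(v,v).
\]
So \eqref{Rdef} holds with $R=C$. In case (b), $v''$ vanishes at the midpoint of an edge of $T$, so again $R=C$.

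In case (c) we have $\delta\le\ell^2$, so $\gamma\beta\ge\ell^{-2}/2$ outside $T$. Each edge of $T$ is shared with another element, and therefore $\ell^{-2}\|v''\|^2\le CB_\beta(v,v)$. We apply the discrete Sobolev inequality of \cite{B04} on a square of mesh cells that contains $T$ and has side comparable to $\ell$. After scaling, it reads
\[
\|v''\|_{L_\infty(T)}^2\le C(1+\log(\ell/h))\big(|v''|_{1,h}^2+\ell^{-2}\|v''\|^2\big).
\]
So $R=C(1+c/\varepsilon)$ is admissible. In all three cases, \eqref{Rbig} fails if $c$ and $\varepsilon_0$ are small enough.
\end{proof}

\section{Conclusion}\label{sec:con}
The factor $\gamma$ in the condensed {\sf HDG-P0} system reduces the maximum principle for all reaction coefficients to a property of the single form $B_\infty$. In two dimensions this property follows from one capacity inequality per obtuse triangle. With Neumann or weak Robin conditions, a small enough stabilization enforces these inequalities on every triangulation. In three dimensions the stabilization cannot play this role on general shape-regular meshes.

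A quantitative gap remains. For the Laplacian on meshes with smallest angle $\theta$, Theorem~\ref{thm:all} shows that $\log(\ell/h)$ of order $\theta^{-3}$ suffices, while Theorem~\ref{thm:neg}(c) shows that order $\theta^{-1}$ can be necessary. We do not know the correct power, nor whether $\ell/h$ can be bounded under a maximum angle condition alone.

\section*{Appendix: Proof of \eqref{L2}}
Let $z\in H_0^1(\Omega_\ell)$ solve $-\nabla\cdot(\alpha\nabla z)+\beta z=e$. The domains $\Omega_\ell$ are dilates of the convex polygon $\Omega$ by factors in $[1/2,1]$, so $\|z\|_2\le C\|e\|$ uniformly in $\ell$ \cite{Gris}. Define the corrector
\[
y:=-q\,(x-x_0)\cdot\nabla z,\qquad\text{so that}\qquad\|y\|_1\le C\ell\|e\| .
\]
On a boundary edge $\nabla z$ is normal. Hence $y=-\ell_F\partial_nz$ and $\rho_Fy=-\alpha\nabla z\cdot n$ there. Put $v:=I(z+y)$, which has $v_F=y_F$ on boundary edges. Then
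\[
B_\beta(e,v)=(\alpha\nabla(z+y),\nabla e)-\sum_{F\subset\partial\Omega_\ell}e_F\int_F\alpha\nabla z\cdot n+Q(\gamma\beta ev).
\]
By \eqref{green} and the equation for $z$,
\[
\|e\|^2-B_\beta(e,v)=-E(z,e)-(\alpha\nabla y,\nabla e)+(\beta z,e)-Q(\gamma\beta ev).
\]
The first two terms on the right are at most $C\ell|e|_{1,h}\|e\|$. In the last two, replace $\beta$ and $\gamma\beta$ on each element by the value of $\beta$ at its barycenter. This costs $C\ell\|e\|^2$, and the quadrature becomes exact. Since $\|z-v\|\le C\ell\|e\|$, the remaining difference is at most $C\ell\|e\|^2$ as well. With \eqref{energy} we obtain
\[
\|e\|^2\le B_\beta(e,v)+C\ell^2\|e\| .
\]

It remains to bound the three terms of $B_\beta(e,v)$ in \eqref{err}. We have $E(u,z)=0$, because interior contributions cancel and $z$ vanishes on the boundary. Therefore
\[
|E(u,v)|\le|E(u,Iz-z)|+|E(u,Iy)|\le C(h^2+h\ell)\|e\| .
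\]
The boundary term is at most $C\ell\|y\|_{L_2(\partial\Omega_\ell)}\le C\ell^2\|e\|$, and $|\mathcal R(v)|\le C\ell^2\|e\|$. Thus $\|e\|\le C\ell^2$.

Finally, $\|u-Iu\|\le Ch^2$. At the nodes, $u_h-\uh=\delta\gamma(f-\beta\uh)$, so $\|u_h-\uh\|\le C\ell^2$. The triangle inequality gives \eqref{L2}.\qed

\end{document}
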